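# A Short Correctness Proof for Context-Triggered Control, in Corrected Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayak, Egidio, Della Rossa, Schmuck and Jungers obtain hybrid controllers for Linear Temporal Logic (LTL) specifications from winning strategies in an augmented parity game. We prove their correctness theorem directly from one Lyapunov estimate, by allowing the controller to read the system at arbitrary times. The printed theorem is false if taken literally, and we prove it with four amendments. The game starts in a winning initial vertex, targets are invariant, the controller keeps updating, and the specification is stutter-invariant if all traces, rather than the sampled one, must satisfy it. Examples show that no amendment can simply be dropped. A modified game removes the conditions on targets and specifications. We also give a short correctness proof for their reachability algorithm, with one test deleted.

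## I. INTRODUCTION

A controller for a cyber-physical system often has to steer continuous dynamics while responding to logical inputs. Context-triggered control [1] assigns these tasks to two layers. Control Lyapunov functions (CLFs) supply finitely many feedback laws, and a strategy in a finite game selects among them. The main result, [1, Theorem 1], asserts that a winning strategy yields a closed loop that stays in a winning set and satisfies the LTL specification.

This paper gives a short proof of that result and identifies the conditions it needs.

### A. Motivating Example, Challenges and Contributions

**Example.** A robot rests in a region $\mathcal T_1$ and must eventually visit $\mathcal T_2$. Suppose that the strategy first selects the feedback law for $\mathcal T_1$, and selects the one for $\mathcal T_2$ in every later round. This wins the game. However, if rounds are played only when a proposition changes, the second round never takes place and the robot never moves.

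**Challenges.** The proof in [1] matches the events of a trajectory with the rounds of a play. It transfers temporal properties between the closed loop, a control graph, a merged game and their product, using six intermediate statements (Lemmas 4–7 and Propositions 2–3 there). As the example shows, events and rounds need not match.

**Contribution.** We let the controller play its rounds at *any* times tending to infinity. Two observations then suffice.

1. While one feedback law is applied, the label at every instant is a legal next move of the environment. Hence it labels a winning vertex.
2. A play can violate a progress assumption only by eventually using a single feedback law and missing its target. The Lyapunov inequality excludes this.

No intermediate graph or auxiliary temporal formula is needed. Events matter only at the end, when the sampled word is compared with the other traces.

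The literal statement of [1, Theorem 1] cannot be proved, as Section VII shows. Theorem 1 below has the four amendments listed in the abstract. It keeps the final game of [1], built from the standard automaton translation, and the same classes of nonlinear systems, CLFs and logical disturbances. Section V treats the other theorem of [1], on augmented reachability games. Section VI shows how to handle arbitrary targets and specifications, and how to avoid a clock. No lemma of [1] is used.

### B. Literature Review

The closest work after [1] is by Bahari Kordabad, Nayak, Soudjani and Schmuck [2, Lemma 4], who adapt the theorem to discrete-time stochastic linear systems. Their formulation already uses a complete game with a designated initial vertex, invariant targets, and updates when the label is unchanged. They also observe that avoid sets play no role in correctness. These points should be credited to them. Their lemma does not cover continuous time, where one must also account for states between updates and for the many traces of one trajectory. We have not examined the appendix proof of [2] or the thesis [3], so our detailed comparison of proofs is with [1].

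Following a concrete trajectory in an abstraction is the usual principle of controller refinement [4]. Progress assumptions of the present kind go back to progress groups [5], and their complexity is studied in [6]. Stutter invariance is classical [7]. The argument of Section V adapts the standard one for generalized Büchi games, see [8].

## II. PRELIMINARIES

This section fixes the notation and proves the one lemma that we need.

### A. Dynamical Systems

A control system is given by $\dot x=f(x,u)$, where $x$ ranges over an open set $X\subseteq\mathbb R^{n_x}$, $u\in U$, and $f$ is continuously differentiable. Solutions are locally absolutely continuous. For $w:X\to\mathbb R$, write $X_w(b)=\{x\in X\mid w(x)\le b\}$.

**Definition 1.** A *CLF with feedback* consists of $w\in\mathscr C^1(X,\mathbb R)$, constants $0<c<C$ and $\rho>0$, and a continuous map $u_w:X_w\to U$ on the *basin* $X_w:=X_w(C)$, such that
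$$\langle\nabla w(x),f(x,u_w(x))\rangle\le-\rho\, w(x)\qquad\text{whenever } c<w(x)\le C.$$
The constants may depend on $w$.

**Lemma 1.** *The sets $X_w$ and $X_w(c)$ are forward invariant under $u_w$. A solution that starts in $X_w$ and uses $u_w$ forever eventually stays in $X_w(c)$.*

*Proof.* Along a solution $\xi$, the function $g=w\circ\xi$ satisfies $\dot g\le-\rho c<0$ whenever $c<g\le C$. Thus $g$ cannot cross any level $b\in(c,C]$ upwards. The sets $X_w(b)$ are therefore invariant, and so is their intersection $X_w(c)$. Moreover, $g$ cannot stay in $(c,C]$ for longer than $(C-c)/(\rho c)$. ∎

### B. Linear Temporal Logic

**Propositions.** Let $\mathtt{AP}$ be the disjoint union of finite sets $\mathtt{AP}_S$ of *state* propositions and $\mathtt{AP}_O$ of *observation* propositions. State propositions are subsets of $X$, and $L(x)$ is the set of those containing $x$. A *disturbance* is a right-continuous map $\Upsilon:\mathbb R_+\to2^{\mathtt{AP}_O}$ that is piecewise constant, meaning that it has finitely many jumps on bounded intervals.

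**Traces.** A word $l_0l_1\ldots$ is a *trace* of $\xi:\mathbb R_+\to X$ under $\Upsilon$ if there are times $0=t_0<t_1<\cdots\to\infty$ with $L(\xi(t))\cup\Upsilon(t)=l_k$ on $[t_k,t_{k+1})$. LTL formulas have their usual semantics on words.

**Stuttering.** Two words are *stutter-equivalent* if both arise from one infinite word by repeating each letter a finite, positive number of times. A specification is *stutter-invariant* if it does not distinguish such words. Every formula without the next operator $\bigcirc$ has this property [7].

### C. Games on Graphs

**Games.** A game graph $(V,E)$ is finite, and each vertex belongs to Player 0 (the controller) or Player 1 (the environment). A play that ends in a dead-end is lost by the owner of that vertex. Given integer priorities on the vertices, an infinite play satisfies the *parity condition* if the largest priority occurring infinitely often is even. A *winning strategy* is a memoryless Player 0 strategy that wins from every vertex of her winning region.

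**Augmented Games.** A *persistent live-group* is a triple $\lambda=(\mathsf S,\mathsf C,\mathsf T)$, where $\mathsf S$ and $\mathsf T$ are sets of vertices and $\mathsf C$ is a set of Player 0 edges. It represents the assumption
$$\square\big(\square(\mathsf S\wedge(\mathrm{src}(\mathsf C)\Rightarrow\mathsf C))\Rightarrow\Diamond\mathsf T\big).$$
Let $F_\lambda$ consist of the edges that start in $\mathsf S\setminus\mathsf T$ and that belong to $\mathsf C$ if they start in $\mathrm{src}(\mathsf C)$. Negating the formula shows that, for an infinite play,
$$\text{the play violates }\lambda\iff\text{all but finitely many of its edges lie in }F_\lambda.\tag{1}$$
In a game *augmented* by a set $\Lambda$ of groups, Player 0 wins an infinite play if it satisfies her objective or violates some group. For a parity objective, this condition does not depend on finite prefixes.

**LTL to Parity Games.** The standard translation through a complete deterministic parity automaton turns a formula $\phi$ into an alternating parity game $\mathcal G^I$ with labelling $\ell$ and an initial Player 1 vertex $q_0$. A *step* is a path $m=(q,r,q')$ between Player 1 vertices, and its *letter* is $\ell(r)\cup\ell(q')$. We use two properties of this translation.

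- **(G1)** For every Player 1 vertex $q$ and every letter in $2^{\mathtt{AP}}$, some step from $q$ has that letter.
- **(G2)** If a play from $q_0$ satisfies the parity condition, the letters of its steps form a word satisfying $\phi$.

Following [2], we take (G1) as the meaning of the totality required in [1].

## III. PROBLEM STATEMENT

The problem posed in [1] is the following.

**Problem 1.** Given a control system and an LTL formula $\phi$, find a set $X_{\rm win}\subseteq X$ and a hybrid feedback policy with this property: under every disturbance, each closed-loop solution starting in $X_{\rm win}$ stays in $X_{\rm win}$, and all its traces satisfy $\phi$.

As in [1, Theorem 1], a winning strategy is taken as given, and the claim concerns solutions defined on $\mathbb R_+$ with piecewise constant switching. The existence of such solutions is a separate question, which we do not address.

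## IV. SYNTHESIS OVERVIEW

We first write out the final game of [1], then define the controller and prove its correctness.

### A. The Final Augmented Game

Let $\mathfrak W$ be any finite family of CLFs with feedback. Each $w\in\mathfrak W$ has a *context* $\kappa_w\subseteq\mathtt{AP}_O$ and a *target* $\mathcal R_w\subseteq\mathtt{AP}_S$ such that
$$L(x)=\mathcal R_w\qquad\text{for all }x\in X_w(c).\tag{2}$$
This is the inclusion $X_w(c)\subseteq\mathcal R_w$ of [1, Definition 6], with targets read as in [1, (14)] and [2]. In [1], the family is selected using strategy templates. How it is selected does not matter here.

Add a state proposition $\mathcal X_w$ for each basin. Denote the enlarged set of state propositions by $\mathtt{AP}_S^+$ and its labelling by $L^+$. A *label* is a set $a=L^+(x)\cup\kappa$ with $x\in X$ and $\kappa\subseteq\mathtt{AP}_O$. Unfolding [1, Definitions 7–11] gives the following game.

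**Definition 2.** The augmented parity game $\mathcal G^F$ has these vertices.

- Player 0 owns the pairs $(m,a)$ of a step $m=(q,r,q')$ and a label $a$ such that $m$ has letter $a\cap\mathtt{AP}$. This vertex has label $a$ and the priority of $r$. It is *initial* if $q=q_0$.
- Player 1 owns the triples $(q,w,j)$, where $q$ is a Player 1 vertex of $\mathcal G^I$, $w\in\mathfrak W$ and $j\in\{\mathrm{tr},\mathrm{inv}\}$. This vertex has the priority of $q$ and is labelled only by a control proposition naming $w$.

Its edges are as follows.

- **(E0)** $(m,a)\to(q',w,j)$ if $m$ ends in $q'$, $\mathcal X_w\in a$ and $a\cap\mathtt{AP}_O=\kappa_w$. Here $j=\mathrm{inv}$ if $\mathcal R_w\subseteq a$, and $j=\mathrm{tr}$ otherwise.
- **(E1)** $(q,w,j)\to(m,a)$ if $m$ starts in $q$, and either $j=\mathrm{tr}$ and $\mathcal X_w\in a$, or $j=\mathrm{inv}$ and $\mathcal R_w\subseteq a$.

There is one group $(\mathsf S_w,\mathsf C_w,\mathsf T_w)$ for each $w$. The set $\mathsf C_w$ consists of the edges into the vertices $(\cdot,w,\cdot)$. The set $\mathsf S_w$ consists of these vertices and the sources of $\mathsf C_w$. The set $\mathsf T_w$ consists of the vertices whose label meets $\mathtt{AP}_S$ exactly in $\mathcal R_w$.

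Let $\sigma$ be a winning strategy in $\mathcal G^F$. As in [1], let $X_{\rm win}$ be the set of states $x$ for which some winning vertex has a label whose $\mathtt{AP}_S^+$-part is $L^+(x)$.

Rule (E1) forbids the environment to leave a target once it has been reached. The dynamics must justify this rule.

**Assumption 1.** For each $w$, the set $\{x\in X_w\mid\mathcal R_w\subseteq L(x)\}$ is forward invariant under $u_w$.

This is used tacitly in [1], but it does not follow from (2). Corollary 1 below avoids it.

### B. Constructing the Hybrid Controller

For a trajectory $\xi$ and a disturbance $\Upsilon$, write $a(t)=L^+(\xi(t))\cup\Upsilon(t)$.

**Definition 3.** The controller acts at *update times* $0=\tau_0\le\tau_1\le\cdots\to\infty$, which may be chosen online. It starts in a Player 0 vertex $v_0$ with label $a(0)$. In round $k$ it

1. moves to $s_k=\sigma(v_k)$, whose CLF we denote by $w_k$,
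2. applies $u_{w_k}$ on $[\tau_k,\tau_{k+1})$, and
3. takes as $v_{k+1}$ any successor of $s_k$ with label $a(\tau_{k+1})$.

The *sampled word* is $(a(\tau_k)\cap\mathtt{AP})_{k\ge0}$.

We can now state the main result.

**Theorem 1.** *Let $\phi$ be an LTL formula, let Assumption 1 hold, and let $v_0$ be initial and winning. Then the vertices required in Definition 3 always exist. For every disturbance, every choice of update times and every closed-loop solution $\xi$:*

1. *$\xi(t)\in X_{\rm win}$ for all $t\ge0$.*
2. *The sampled word satisfies $\phi$.*
3. *If $\phi$ is stutter-invariant and every discontinuity of $a(\cdot)\cap\mathtt{AP}$ is an update time, then every trace of $\xi$ satisfies $\phi$.*

*Proof.* **Safety.** Suppose that $\sigma$ wins from $v_k$, as it does for $k=0$. Then $v_k$ is not a dead-end, so $s_k=(q,w_k,j)$ exists, and $\xi(\tau_k)\in X_{w_k}$ by (E0).

Let $t\in[\tau_k,\tau_{k+1}]$. Lemma 1 gives $\mathcal X_{w_k}\in a(t)$. If $j=\mathrm{inv}$, then (E0) and Assumption 1 give $\mathcal R_{w_k}\subseteq a(t)$. By (G1) and (E1), $s_k$ therefore has a successor with label $a(t)$.

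The strategy $\sigma$ wins from every successor of $s_k$, because Player 1 may move there and the winning condition ignores prefixes. Hence $\xi(t)\in X_{\rm win}$, and the case $t=\tau_{k+1}$ continues the induction. Since $\tau_k\to\infty$, item 1 follows.

**Liveness.** Suppose that the play $v_0s_0v_1s_1\ldots$ violates the group of some $w$. By (1), $s_k\in\mathsf S_w$ and $v_k\notin\mathsf T_w$ for all large $k$. The first condition says that $w_k=w$, so $\xi$ eventually uses $u_w$ forever. By Lemma 1 and (2), $L(\xi(\tau_k))=\mathcal R_w$ for all large $k$. This contradicts the second condition.

The play is winning and violates no group, so it satisfies the parity condition. Its steps form a play of $\mathcal G^I$ from $q_0$ with the same recurring priorities, and their letters form the sampled word. Now (G2) gives item 2.

**Traces.** If $\xi$ has a trace, then $a(\cdot)\cap\mathtt{AP}$ is right-continuous and piecewise constant. Under the hypothesis of item 3, both this trace and the sampled word list its successive values, with repetitions. They are thus stutter-equivalent, and item 3 follows from item 2. ∎

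**Remark 1.** The controller of [1] updates at the discontinuities of $a(\cdot)$. If these occur at arbitrarily late times, it is an instance of Definition 3. Should they accumulate, retain an unbounded, locally finite subset containing the jumps of the controller's vertex and, if a trace exists, those of $a(\cdot)\cap\mathtt{AP}$. The omitted updates change nothing. To cover labels that become constant, one can add updates at integer times or use Corollary 2.

If every label $L^+(x)\cup\kappa$ with $x\in X_{\rm win}$ occurs at a winning initial vertex, items 1 and 3 give exactly the property in Problem 1. Otherwise, the admissible initial conditions must be distinguished from the set $X_{\rm win}$ in which solutions remain.

## V. SYNTHESIS DETAILS: HIGH-LAYER

Theorem 2 of [1] concerns augmented games in which Player 0 must reach a set $Z\subseteq V$. Plays stop, with a win for her, on reaching $Z$. The equivalence (1) gives a short proof here as well.

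Let $\mathrm{Attr}(A)$ be the set of vertices from which Player 0 can force a visit to $A$ or to a Player 1 dead-end. For $A=\mathrm{Attr}(A)$, let $B_\lambda(A)\supseteq A$ be her winning region in the safety game "use only edges of $F_\lambda$ until $A$ is reached, if it ever is". Reachability and safety games are determined, and are solved with memoryless strategies in linear time [9].

**Algorithm 1.**

1. Set $A\leftarrow\mathrm{Attr}(Z)$.
2. While $B_\lambda(A)\ne A$ for some $\lambda\in\Lambda$, set $A\leftarrow B_\lambda(A)$ and then $A\leftarrow\mathrm{Attr}(A)$.
3. Return $A$ and the strategy that uses, at each vertex, the move from the computation that added it.

**Theorem 2.** *Algorithm 1 returns the winning region and a winning strategy of the augmented reachability game. For $\Lambda\neq\emptyset$, it takes $O(|\Lambda|\,|V|\,|E|)$ time.*

*Proof.* Rank each vertex of the returned set $A$ by the assignment that added it. A play from $A$ that follows the returned strategy stays in $A$, and its rank never increases. If it is finite, Player 0 wins it. If it is infinite, its rank is eventually constant. This rank cannot belong to an attractor computation, which forces progress in finitely many moves. It therefore belongs to some $B_\lambda$, and the play eventually uses only edges of $F_\lambda$. By (1), Player 0 wins.

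Outside $A$, Player 0 has no edge into $A$, and Player 1 always has an edge that stays outside. For each $\lambda$, the equality $B_\lambda(A)=A$ lets Player 1 force a Player 0 dead-end or an edge not in $F_\lambda$ before $A$ is visited. He can make this edge end outside $A$ too, because at his own vertices membership in $F_\lambda$ depends only on the source. He does this for the groups in cyclic order, or simply stays outside $A$ if there are none. The play avoids $Z$ and either ends in a Player 0 dead-end or, by (1), violates no group. So Player 1 wins.

The loop runs at most $|V|$ times. Each pass solves at most $|\Lambda|+1$ games, in $O(|E|)$ time each once isolated vertices are set aside. ∎

**Remark 2.** This is [1, Algorithm 1] without the test in its line 5. The set $B$ computed there, for the objective $\Diamond A\vee\square(\mathsf S\setminus\mathsf T)$ with moves restricted to $\mathsf C$, equals $B_\lambda(A)$. Indeed, Player 1 can avoid $A$ forever from outside $A$.

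The deleted test skips $\lambda$ when no edge leads from $\mathsf S\setminus A$ to $A$, and it can lose winning vertices. On a two-vertex cycle with $Z=\emptyset$ and the group $(V,\emptyset,\emptyset)$, Player 0 wins everywhere, but the algorithm with the test returns $\emptyset$. In general, if the test skips a group with $B_\lambda(A)\neq A$, then Player 0 can force an infinite play inside $F_\lambda$ from $B_\lambda(A)\setminus A$. If she cannot do this from any vertex for any group, Theorem 2 also applies to the algorithm as printed.

## VI. SYNTHESIS DETAILS: LOW-LEVEL

The proof of Theorem 1 also covers two variants of the interface between the game and the system.

### A. Arbitrary Targets and Specifications

Let $\phi^\circ$ be the set of words all of whose stutter-equivalents satisfy $\phi$. Its complement is the stutter closure of the language of $\neg\phi$. The stutter closure of an $\omega$-regular language is $\omega$-regular [10], so $\phi^\circ$ has a deterministic parity automaton. Replacing $\phi$ by $\phi^\circ$ does not change Problem 1, since the set of traces of a trajectory is closed under stutter equivalence.

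Modify $\mathcal G^F$ in two ways.

- Build $\mathcal G^I$ from $\phi^\circ$.
- Add to $\mathtt{AP}_S^+$ a proposition $\mathcal Y_w$ for each set $X_w(c)$. Use the test $\mathcal Y_w\in a$ in place of $\mathcal R_w\subseteq a$ in (E0) and (E1), and as the definition of $\mathsf T_w$.

The strategy $\sigma$ and the set $X_{\rm win}$ now refer to this game.

**Corollary 1.** *For the modified game, Theorem 1 holds without Assumption 1, and its item 3 holds without stutter invariance of $\phi$.*

*Proof.* The safety step needs the test for $\mathrm{inv}$ to be preserved under $u_w$. The liveness step needs the test for $\mathsf T_w$ to hold eventually under $u_w$. Lemma 1 gives both for $\mathcal Y_w$. The proof therefore applies to $\phi^\circ$, which is stutter-invariant and implies $\phi$. ∎

### B. Avoiding a Clock

We return to the game of Definition 2. Fix a choice of successor for each Player 1 vertex and each label available there. An update with label $a$ then acts as a partial map $g_a$ on the Player 1 vertices. Let $N$ be the number of these vertices.

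**Corollary 2.** *Let Assumption 1 hold, let $\phi$ be stutter-invariant, and let $v_0$ be initial and winning. Suppose that the controller acts only at time $0$ and at the discontinuities of $a(\cdot)$, and each time makes $N$ additional instantaneous updates. If these times are locally finite, then the solution stays in $X_{\rm win}$ and all its traces satisfy $\phi$.*

*Proof.* If the controller acts infinitely often, apply Theorem 1. Otherwise, let $\tau$ be its last action time, and let $s$ be the Player 1 vertex held afterwards. The safety step applies up to $\tau$ and on all of $[\tau,\infty)$, so $\xi$ stays in $X_{\rm win}$. It also shows that the play can be continued forever with the label $a(\tau)$. The vertex $s$ was obtained by $N$ iterations of $g_{a(\tau)}$, so it lies on a cycle of this map and recurs in the continued play.

Suppose that $\xi$ has a trace. By right-continuity, $a(\cdot)\cap\mathtt{AP}$ is constant on $[\tau,\infty)$, so the trace is stutter-equivalent to the word of the play.

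If the play violated the group of $w$, the recurring vertex $s$ would name $w$. Then $u_w$ would be applied on $[\tau,\infty)$, and Lemma 1 and (2) would give $L(\xi(\tau))=\mathcal R_w$. The play would visit $\mathsf T_w$ infinitely often, contradicting (1). Hence the play satisfies the parity condition, and (G2) finishes the proof. ∎

## VII. COUNTEREXAMPLES

We show that each of the four amendments is needed. All examples use $X=(-5,5)$, $U=\mathbb R$ and $\dot x=u$. For $z\in\{0,3\}$, take
$$w^z(x)=(x-z)^2,\qquad u_{w^z}(x)=z-x,\qquad c=1,\quad C=100,\quad\rho=2.$$
Both basins equal $X$. The family $\mathfrak W$ contains one copy of each listed CLF per context, so there are no dead-ends. All automaton states are taken to be reachable.

**Example 1 (initial vertex).** Let $\mathtt{AP}_S=\emptyset$, $\mathtt{AP}_O=\{\mathcal M\}$ and $\phi=\mathcal M$, and use $w^0$. Every vertex reached after a first letter containing $\mathcal M$ is winning, so $X_{\rm win}=X$. Under $\Upsilon\equiv\emptyset$, no controller satisfies $\phi$. Thus membership in $X_{\rm win}$ is not a sufficient initial condition, and [1, Theorem 1] fails as printed.

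**Example 2 (invariant targets).** Let $\mathcal T=[-1,1]\cup[2,3]$ be the only proposition, let $\phi=\square\mathcal T$, and use $w^0$ with target $\{\mathcal T\}$. The initial vertex for $x=3$ is winning, since (E1) only permits labels containing $\mathcal T$ from then on. Player 0 vertices whose label lacks $\mathcal T$ are losing, so $X_{\rm win}=\mathcal T$. The solution $3e^{-t}$ leaves this set.

**Example 3 (continuing updates).** Let the propositions be $\mathcal T_1=(-2,2)$ and $\mathcal T_2=[2,4]$, and use $w^0$ and $w^3$ with targets $\{\mathcal T_1\}$ and $\{\mathcal T_2\}$. Take $\phi=\Diamond\mathcal T_2$, with $q_0$ having no incoming edge. The strategy that selects $w^0$ at initial vertices and $w^3$ elsewhere is winning. From $x=0$, the label never changes. A controller making just one update at time $0$ and at each label change therefore stays at $0$ and violates $\phi$.

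**Example 4 (stutter invariance).** Add an observation proposition $\mathcal M$ to Example 3, and take
$$\phi=\Diamond\square\mathcal M\Rightarrow(\bigcirc\mathcal M\Leftrightarrow\Diamond\square\mathcal T_2).$$
Player 0 wins by selecting $w^3$ once she has read a second letter containing $\mathcal M$, and $w^0$ otherwise. Start at $x=0$, let $\mathcal M$ hold exactly on $[1,\infty)$, and update at integer times and label changes. The state eventually stays in $\mathcal T_2$, and the sampled word satisfies $\phi$. A trace whose time points begin with $0,\tfrac12,1$ has no $\mathcal M$ in its second letter, and so violates $\phi$.

## VIII. CONCLUSION

From a winning initial vertex, with invariant targets and continuing updates, the correctness of context-triggered control reduces to two facts about a single feedback law. Invariance keeps the trajectory within the moves of the game, and convergence validates the progress assumptions. This proves any LTL specification on the sampled word, whatever the update times. When the updates include all label changes, it proves a stutter-invariant specification on every trace.

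## REFERENCES

[1] S. P. Nayak, L. N. Egidio, M. Della Rossa, A.-K. Schmuck, and R. M. Jungers, "Context-triggered abstraction-based control design," *IEEE Open Journal of Control Systems*, vol. 2, pp. 277–296, 2023. Numbering follows arXiv:2305.03399.

[2] A. Bahari Kordabad, S. P. Nayak, S. Soudjani, and A.-K. Schmuck, "Context-triggered robust MPC for temporal logic specifications," arXiv:2607.01515, 2026.

[3] S. P. Nayak, *Permissive Assumptions in Logical Controller Synthesis for Cyber-Physical Systems*. PhD thesis, RPTU Kaiserslautern-Landau, 2026.

[4] G. Reissig, A. Weber, and M. Rungger, "Feedback refinement relations for the synthesis of symbolic controllers," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[5] F. Sun, N. Ozay, E. M. Wolff, J. Liu, and R. M. Murray, "Efficient control synthesis for augmented finite transition systems with an application to switching protocols," in *American Control Conference*, 2014.

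[6] A.-K. Schmuck, K. S. Thejaswini, I. Sağlam, and S. P. Nayak, "Solving two-player games under progress assumptions," arXiv:2310.12767, 2023.

[7] D. Peled and T. Wilke, "Stutter-invariant temporal properties are expressible without the next-time operator," *Information Processing Letters*, vol. 63, pp. 243–246, 1997.

[8] K. Chatterjee, W. Dvořák, M. Henzinger, and V. Loitzenbauer, "Conditionally optimal algorithms for generalized Büchi games," arXiv:1607.05850, 2016.

[9] E. Grädel, W. Thomas, and T. Wilke, eds., *Automata, Logics, and Infinite Games*, LNCS 2500. Springer, 2002.

[10] G. J. Holzmann and O. Kupferman, "Not checking for closure under stuttering," in *Proceedings of the Second SPIN Workshop*, 1996.
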